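# Asymmetric Weighted k-Center by Double Covering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gørtz and Wirth proved that the weighted k-center problem, with asymmetric distances obeying the triangle inequality, has a polynomial-time $O(\log^* n)$-approximation that respects the budget exactly. We give a shorter, self-contained proof. The earlier analysis thins an optimal solution to half its weight, using an auxiliary digraph and a covering lemma for digraphs. We show that this step can be left out. After the usual preprocessing, every remaining vertex is close to *two* optimal centers, and the greedy algorithm needs nothing more. The proof gives the factor $3\log^* n+8$, and a change of parameters gives $\log^* n+10$.

## 1 Introduction

Suppose a town has a fixed sum to spend on ambulance stations, and each possible site has its own price. The town wants the longest trip from a station to a patient to be as short as possible. Hills and one-way roads mean that the trip out and the trip back may take different times. This is the *asymmetric weighted k-center problem*.

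**Definition 1 (Weighted k-Center).** *An instance consists of a set $V$ of $n$ vertices, positive rational weights $w(v)$, a budget $W\ge\min_v w(v)$, and distances $d_{uv}\in[0,\infty]$ with $d_{vv}=0$ and $d_{uv}\le d_{ux}+d_{xv}$. The task is to choose centers $S\subseteq V$ with $w(S)\le W$ that minimize the radius $\max_{v\in V}\min_{u\in S}d_{uv}$. The least possible radius is denoted $R_{\mathsf{OPT}}$.*

For symmetric distances, Hochbaum and Shmoys [5] obtained a factor of 3. For asymmetric distances and unit weights, where the budget is a number $k$ of centers, Panigrahy and Vishwanathan [7] obtained $O(\log^* n)$, and Archer [1] improved this to $O(\log^* k)$. Gørtz and Wirth [4, Theorem 1] extended the $O(\log^* n)$ bound to arbitrary weights; theirs is the theorem we reprove. On the hardness side, Chuzhoy et al. [2] showed that, for some constant $c$, the factor $\log^* n-c$ is unattainable in polynomial time, even for unit weights, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$.

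### Results and Organization

Recursive greedy covering, on which the asymmetric algorithms are built, needs some slack in the budget. The earlier analyses find it by proving that a lighter solution exists at a larger radius. We find it by counting the optimal centers near each vertex, and never construct a lighter solution. Table 1 compares the arguments.

**Table 1.** The source of slack for the vertices left after preprocessing. Radii are in units of $R_{\mathsf{OPT}}$.

| Analysis | Weights | What is proved | Radius |
|---|---|---|---|
| Panigrahy and Vishwanathan [7] | unit | some cover uses half the remaining budget | 5 |
| Archer [1] | unit | some cover uses two thirds of it | 3 |
| Gørtz and Wirth [4] | arbitrary | some cover uses half of it | 7 |
| **Here** | arbitrary | the optimum itself covers twice | 3 |

Section 2 fixes notation. Section 3 reviews the earlier proofs and identifies what we borrow from them. Section 4 proves the factor $3\log^* n+8$ from two short lemmas, without relying on any outside result. It then derives the factor $\log^* n+10$, which is optimal up to an additive constant under the assumption of [2].

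## 2 Definitions

Let $T_0=1$ and $T_{j+1}=2^{T_j}$, so that $T_2=4$ and $T_3=16$. Then $\log^* n$ is the least $j$ with $n\le T_j$. We assume $n\ge3$, since smaller instances can be solved by inspection.

**Definition 2 (Restricted Graph).** *For a threshold $R$, the digraph $G_R$ on $V$ has an edge $u\to v$ whenever $d_{uv}\le R$. In particular, it has a loop at each vertex.*

**Definition 3 (Covering).** *A vertex $u$ $r$-covers $v$ if $G_R$ has a walk of at most $r$ edges from $u$ to $v$. We write $\Gamma_r^+(S)$ for the set of vertices $r$-covered by some member of $S$, and say that $S$ $r$-covers $X$ if $X\subseteq\Gamma_r^+(S)$. We also write $\Gamma^-(v)=\{u:u\to v\}$.*

Covering radii add: if $S$ $r$-covers $X$ and $X$ $r'$-covers $X'$, then $S$ $(r+r')$-covers $X'$. By the triangle inequality, a set that $r$-covers $V$ has radius at most $rR$.

**Definition 4 (Center Capturing Vertex [7]).** *A vertex $p$ is a* CCV *if $u\to p$ implies $p\to u$ for every $u$.*

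## 3 Asymmetric k-Center Review

The algorithm of Panigrahy and Vishwanathan [7] has two phases. The *reduce* phase places centers at CCVs. The *augment* phase covers the remaining vertices greedily, then covers the centers it has just chosen, and repeats. Each round replaces the ratio between the current solution and a benchmark cover by roughly its logarithm. The resulting bound never reaches 1, so the benchmark must be cheaper than the budget.

Gørtz and Wirth [4] adapt both phases to weights. They open the lightest in-neighbor of a CCV, much as Hochbaum and Shmoys [5] do in the symmetric case. They start the recursion from all affordable vertices, and rank greedy choices by weight covered per weight spent. We keep all of these ideas, so our algorithm is essentially theirs.

The difference lies in the benchmark. Lemma 1 of [4] shows, by a deletion procedure and a case analysis, that every weighted digraph has a set of at most half its weight that 3-covers all non-sources. Lemma 2 of [4] divides the optimal centers into near and far ones, builds an auxiliary digraph on them, and applies Lemma 1 to it. (For source-free digraphs, the halving statement also follows from Spiro's two disjoint 3-kernels [8, Proposition 2.1], which rest on the Chvátal–Lovász quasi-kernel theorem.)

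From those two lemmas we retain one observation, made in the proof of the second: an optimal center that is not a CCV is 2-covered by another optimal center. We use it to see that the optimal centers, each taken with coefficient $1/2$, already form a *fractional* cover at radius 3. That greedy covering competes with fractional covers is classical, due to Lovász [6] and Chvátal [3], and our greedy lemma is a form of their charging argument. Archer [1] used fractional centers for the unit-weight problem, obtaining them from a linear program. Here they appear only as one double count in the analysis.

We also state the greedy bound as $1+\ln s$, where Lemma 3 of [4] has $2+\ln s$. This matters because iterating the latter from above stalls near $3.15$, whereas a factor two of slack requires the ratio to reach 2.

## 4 Asymmetric Weighted k-Center

Fix a threshold $R$ and work in $G_R$. We describe each phase, prove one lemma about it, and then combine the two.

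**The reduce phase.** Choose an inclusion-maximal set $P$ of CCVs whose in-neighborhoods $\Gamma^-(p)$ are pairwise disjoint. Let $C$ consist of one lightest vertex from each of these neighborhoods, and put
$$Z=\bigcup_{p\in P}\Gamma^-(p),\qquad A=V\setminus\Gamma_3^+(Z),\qquad B=W-w(C).$$
Thus $A$ is the set of *active* vertices and $B$ is the remaining budget. Note that $C$ 2-covers $Z$: if $p\in P$ and $c,z\in\Gamma^-(p)$, then $c\to p\to z$, because $p$ is a CCV.

**Lemma 1 (Double Cover).** *Suppose that $D$ 1-covers $V$ and $w(D)\le W$. Then $U=D\setminus Z$ has weight at most $B$, and each vertex of $A$ is 3-covered by two distinct members of $U$, one of which 1-covers it.*

*Proof.* The set $D$ meets each of the disjoint sets $\Gamma^-(p)$, $p\in P$. Hence $w(D\cap Z)\ge w(C)$, and so $w(U)\le B$.

Let $v\in A$, and choose $x\in D$ with $x\to v$. If $x$ were a CCV, then $\Gamma^-(x)$ would meet $Z$ by the maximality of $P$, and $Z$ would 2-cover $v$. So there is a vertex $y$ with $y\to x$ and $x\not\to y$. Choose $x'\in D$ with $x'\to y$. Then $x'\ne x$, and
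$$x'\to y\to x\to v .$$
Both $x$ and $x'$ 3-cover the active vertex $v$, so neither lies in $Z$. □

**The augment phase.** For $X\subseteq V$, the procedure $\mathrm{Greedy}_r(X)$ starts with $Y=\emptyset$. While $X'=X\setminus\Gamma_r^+(Y)$ is nonempty, it adds to $Y$ a vertex $u\in V$ of greatest *efficiency*
$$w\bigl(X'\cap\Gamma_r^+(u)\bigr)\big/\,w(u).$$
A vertex of $X'$ covers itself, so the greatest efficiency is at least 1. The procedure therefore stops within $n$ steps, and returns a set $Y$ that $r$-covers $X$.

**Lemma 2 (Greedy Against a Multiple Cover).** *Let $q\ge1$, $s\ge1$ and $h\ge0$. Suppose that each vertex of $X$ is $r$-covered by at least $q$ members of a set $U$ with $w(U)\le qh$. If $w(X)\le sh$, then $\mathrm{Greedy}_r(X)$ has weight at most $(1+\ln s)h$.*

*Proof.* If $h=0$, then $X$ and the output are empty, so assume $h>0$. Consider a step of efficiency $\eta$ that lowers $w(X')$ from $a$ to $a'$. At the start of this step, double counting gives
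$$qa\;\le\;\sum_{u\in U}w\bigl(X'\cap\Gamma_r^+(u)\bigr)\;\le\;\eta\,w(U)\;\le\;\eta qh .$$
Thus $\eta\ge\max\{1,a/h\}$, and the chosen vertex has weight
$$\frac{a-a'}{\eta}\;\le\;(a-a')\min\{1,h/a\}\;\le\;\int_{a'}^{a}\min\{1,h/t\}\,dt .$$
Summing over the steps bounds the total weight by $\int_0^{sh}\min\{1,h/t\}\,dt=(1+\ln s)h$. □

**Theorem 1 (Approximation of Weighted k-Center).** *For every instance as in Definition 1, a deterministic polynomial-time algorithm finds centers of total weight at most $W$ and radius at most $(3\log^* n+8)R_{\mathsf{OPT}}$.*

*Proof.* Let $m=\log^* n+1$. For each threshold $R$ among the at most $n^2$ distances, run the reduce phase, compute
$$S_0=\{v: w(v)\le B\},\qquad S_{i+1}=\mathrm{Greedy}_3(S_i\cap A)\quad(0\le i<m),$$
and record the candidate $C\cup S_m$. Among the candidates of weight at most $W$, return one of least radius. This takes polynomial time. It suffices to analyze the candidate for $R=R_{\mathsf{OPT}}$. Apply Lemma 1 to an optimal solution $D$ to obtain $U$.

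*Radius.* The set $Z$ 3-covers $V\setminus A$, and $U\subseteq S_0$ 3-covers $A$. So $Z\cup S_0$ 3-covers $V$. Likewise $Z\cup S_{i+1}$ 3-covers $Z\cup S_i$, because $S_{i+1}$ 3-covers $S_i\cap A$. Finally, $C$ 2-covers $Z$. Hence $C\cup S_m$ covers $V$ within $3(m+1)+2=3\log^* n+8$ steps.

*Weight.* Put $h=B/2$. By Lemma 1 we may use Lemma 2 with $q=2$ and $r=3$ in every round. So for all $s\ge1$,
$$w(S_i)\le sh\quad\Longrightarrow\quad w(S_{i+1})\le(1+\ln s)h .$$
Initially $w(S_0)\le 2nh\le T_mh$, since $2n\le2^n\le T_m$. For $j\ge3$ we have $T_{j-1}\ge4$, and therefore
$$1+\ln T_j=1+T_{j-1}\ln2\le T_{j-1}. \tag{1}$$
Also $1+\ln4<e$ and $1+\ln e=2$. The weights of $S_0,\dots,S_m$ are thus at most $h$ times
$$T_m,\ T_{m-1},\ \dots,\ T_2=4,\ e,\ 2,$$
respectively. In particular $w(S_m)\le B$, and $w(C\cup S_m)\le W$. □

This completes the proof of the theorem of Gørtz and Wirth. The second covering center is needed only in the last few rounds, so the earlier rounds can use radius 1.

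**Corollary 1 (Leading Constant).** *Theorem 1 holds with $\log^* n+10$ in place of $3\log^* n+8$.*

*Proof.* Let $\ell=\log^* n\ge2$. Change the algorithm to use $\mathrm{Greedy}_1$ in the first $\ell-2$ rounds, keeping $\mathrm{Greedy}_3$ in the last three. Again take $R=R_{\mathsf{OPT}}$.

By Lemma 1, $U$ 1-covers $A$, so Lemma 2 applies to the early rounds with $q=r=1$ and $h=B$. From $w(S_0)\le T_\ell B$ and (1) we get $w(S_{\ell-2})\le4B\le16\cdot B/2$. In the last three rounds we take $q=2$ and $h=B/2$, and the multiplier falls from 16 to $4$, $e$ and $2$ as before. The budget is therefore met.

For the radius, let $N=V\setminus A$. The set $N\cup S_0$ 1-covers $V$, and $N\cup S_{i+1}$ 1-covers $N\cup S_i$ in each early round. So $N\cup S_{\ell-2}$ $(\ell-1)$-covers $V$. This set is in turn 3-covered by $Z\cup S_{\ell-1}$. The two remaining rounds add 3 each, and replacing $Z$ by $C$ adds 2. The total is $(\ell-1)+9+2=\ell+10$. □
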